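# Voltage Statistics Determine Meshed AC Grids with Dependent Injections: Identifiability, learning and limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a distribution grid from voltages alone rest on a linear model and on injections that are uncorrelated or have known covariance. In a linear model some such hypothesis is unavoidable, because correlated Gaussian injections let any grid imitate any other. We prove that this obstruction is created by the linearization. Under the exact AC power flow equations, the law of the voltage phasors determines the admittance matrix of a feeder up to one scalar, for every topology and all passive inductive or resistive lines. The injection density may be unknown and strongly dependent. It is enough that it factors into terms each of which omits at least one bus, or that it is positive and real-analytic before restriction to the operating region. No parameter values are excluded, the condition on the factors is sharp, and Gaussian measurement noise of any unknown covariance is tolerated. For small Gaussian fluctuations with almost any unknown covariance, a third-moment test finds the lines in polynomial time. Its sample size has the optimal dependence on the size of the fluctuations.

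## I. Introduction

The operator of a distribution grid often does not know which lines are energized. Voltage phasors can be metered at the buses, while line flows and nodal injections usually go unrecorded. One would therefore like to infer the grid from the ambient fluctuations of the voltages. These fluctuations depend on two unknown objects, the network and the joint law of the injections, and the difficulty is to separate them.

The usual remedy is to assume that injections at different buses are uncorrelated. Solar generation, weather-driven demand and price-responsive devices all violate that assumption. This paper asks how much dependence among the injections can be allowed. The answer changes completely when the physical power flow equations replace their linearization.

### A. Prior Work

Our starting point is the work of Deka, Talukdar, Chertkov and Salapaka [1]. For linearized power flow and uncorrelated injections, they recover any triangle-free grid from signs in the inverse voltage covariance. They also detect a single line change under fixed injection statistics. Their topology guarantees persist while noise and injection correlation stay below bounds that depend on the grid.

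Related results treat radial grids with a common $r/x$ ratio [2], linearized three-phase radial grids [3], and meshed grids with independent current injections [4]. See [5] for a survey. Rayas, Anguluri and Dasarathy [6] allow correlated injections in a linear model, provided their covariance is known. Nonlinear flow models have been used for radial networks [7], [8]. Identification in the AC model is well understood when currents are measured as well as voltages [9], [10]. We know of no earlier voltage-only guarantee for meshed grids under AC power flow with random power injections, or for injections whose correlations are both large and unknown.

The problem resembles nonlinear independent component analysis, which is unidentifiable in general even for independent sources [11]. Positive results cover conformal mixing [12] and analytic mixing of sources whose densities have kinks [13]. Removing unknown densities from a functional equation by differentiation is the classical Darmois–Skitovich method [14]. Our Lemma 4 is a standard type of argument about modules of differential operators [15], a tool also used for functional equations in web geometry [16]. Low-order moments are used to learn polynomial images of Gaussians in [17].

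### B. Contribution

The density of the voltages is the injection density multiplied by the determinant of the power flow Jacobian. That determinant is constant in a linear model. In the AC model we show that it is an irreducible polynomial that encodes the admittance matrix, and that the injection density cannot absorb it. This gives the following results.

- The voltage law determines the topology and all admittances up to a common factor (Theorem 1). A single conditional independence between two buses, whose location need not be known, is enough. So is Gaussianity with an arbitrary positive definite covariance.
- For correlated Gaussian injections, certain third moments vanish to leading order on all non-adjacent pairs, including two-hop neighbors (Theorem 2). This yields an algorithm with a finite-sample guarantee (Theorem 3).
- Any number of simultaneous line changes can be identified, even if the injection law changes too (Corollary 2).
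- Identifiability has no noise threshold (Theorem 4).
- The hypothesis on the injections cannot be dropped, and the dependence of the sample size on the fluctuation size cannot be improved (Theorem 5).

Section II fixes the model and Section III studies the voltage density. Section IV proves the main theorem and Section V gives the algorithm. Section VI treats change detection, Section VII treats noise and limitations, and Section VIII concludes. Longer proofs are in the Appendix.

## II. Power Grid and Power Flow

The grid has a reference bus at fixed voltage and $N\ge 2$ other buses. We write $[u]$ for the diagonal matrix of a vector $u$, a bar for entrywise conjugation, $e_j$ for a coordinate vector and $\mathrm i$ for the imaginary unit.

**AC power flow.** Let $V\in\mathbb C^N$ be the voltage phasors. The current and power injections are

$$I=Y(V-w),\qquad P_Y(V)=[V]\,\bar I. \tag{1}$$

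Here $w$ is the known no-load voltage, with all $w_i\neq0$. In a single-phase grid without shunts, as in [1], $w=\mathbf 1$ and $Y$ is the reduced Laplacian weighted by line admittances. Line $(ij)$ then has admittance $-Y_{ij}$, and the line from $i$ to the reference has admittance $(Y\mathbf 1)_i$.

Call $Y$ *admissible* if $Y=Y^T$ and $u^*Yu\neq0$ for all $u\ne0$. This holds whenever every bus has a path to the reference and the lines have nonnegative resistance and reactance, since $\operatorname{Re}(e^{\mathrm i\pi/4}Y)$ is then positive definite. An admissible $Y$ has a symmetric inverse $Z$. Taking $u=Ze_j$ shows that $Z_{jj}\ne0$.

Let $\mathcal G_Y$ be the graph on the non-reference buses with edges $(ij)$, $i\neq j$, where $Y_{ij}\ne0$. Its connected components are the *feeders*. A feeder may contain any cycles and may be joined to the reference by several lines.

An *operating region* is a nonempty open set $\Omega\subset\mathbb C^N$ that $P_Y$ maps diffeomorphically onto its image, for example a neighborhood of a nonsingular high-voltage solution. The injection vector $S$ has a density $\rho$ on $P_Y(\Omega)$, and $V$ is the solution of $P_Y(V)=S$ in $\Omega$. We call $(Y,\Omega,\rho)$ a *model*. All three parts are unknown.

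Replacing $(Y,S)$ by $(cY,\bar cS)$ leaves $V$ unchanged. Voltages can therefore determine $Y$ at best up to a complex scalar.

## III. Probabilistic Model of Complex Voltages

The following assumption replaces uncorrelated injections.

**Assumption 1:** On $P_Y(\Omega)$, the injection density has the form

$$\log\rho(S)=h(S)+\sum_{k=1}^{r}\phi_k(\Pi_kS). \tag{2}$$

Here $h$ is real-analytic on all of $\mathbb C^N=\mathbb R^{2N}$, each $\Pi_k:\mathbb C^N\to\mathbb C^{N-1}$ is complex-linear and onto, and each $\phi_k$ is locally integrable on $\Pi_kP_Y(\Omega)$.

None of $r,h,\Pi_k,\phi_k$ is known. The assumption covers each of the following laws, conditioned on $P_Y(\Omega)$.

1. Any product of positive continuous factors, each omitting at least one bus. Here $\Pi_k$ deletes a coordinate. Examples are independent injections and arbitrary pairwise interactions among $N\geq3$ buses. So is every positive continuous density on a product domain whose graphical model lacks at least one edge.
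2. Any positive real-analytic density on $\mathbb C^N$. Examples are nondegenerate Gaussians, their finite mixtures, Student laws, and the sum of an arbitrary random vector and an independent nondegenerate Gaussian.
3. Any invertible real-linear mixture of $2N$ independent scalar sources with positive continuous densities. Indeed, the kernel of each real linear form contains a complex line.

To describe the voltage density, replace $(V,\bar V)$ by independent variables $(x,y)\in\mathbb C^{2N}$. Put

$$I=Y(x-w),\qquad \eta=\bar Y(y-\bar w),$$

so that $P=[x]\eta$ and $\bar P=[y]I$. Define the polynomial

$$\Delta_Y(x,y)=\frac{1}{|\det Y|^2}\det\begin{bmatrix}[y]Y&[I]\\ [\eta]&[x]\bar Y\end{bmatrix}. \tag{3}$$

The matrix is $\partial(\bar P,P)/\partial(x,y)$, the complex form of the power flow Jacobian [18]. At $(V,\bar V)$ it is similar to the real Jacobian of $V\mapsto\bar P$. Hence $\Delta_Y(V,\bar V)$ is real, and the voltage density on $\Omega$ is

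$$f(V)=|\det Y|^2\,\rho(P_Y(V))\,|\Delta_Y(V,\bar V)|. \tag{4}$$

Our calculations take place on the sets

$$\Xi_j=\{(x,y):\ y=\bar w,\ x_j=0,\ x_i\ne0\text{ for }i\ne j\}.$$

These are not physical states. They are useful because they are the same for every grid.

**Lemma 1.** *Let $Y$ be admissible. Put $\kappa_i=I_i/y_i$ and $G=Z[\kappa]\bar Z$.*

1. *The degree of $\Delta_Y$ in $x$ is at most $N$, and*
$$\Delta_Y=\Big(\prod_i y_i\Big)\det\big([x]-[\eta]G\big). \tag{5}$$
*In particular, $\Delta_Y=\prod_i x_iy_i$ whenever $x=w$ or $y=\bar w$.*

2. *On $\Xi_j$ we have $\Delta_Y=0$ and*
$$d\Delta_Y=\Big(\prod_i\bar w_i\prod_{i\ne j}x_i\Big)\Big(dx_j-G_{jj}\sum_k\bar Y_{jk}\,dy_k\Big). \tag{6}$$
*Moreover, $G_{jj}$ is not identically zero on $\Xi_j$.*

3. *$\Delta_Y(V,\bar V)$ takes both signs on $\mathbb C^N$.*

*Proof.* In (3), $x$ appears only in the last $N$ columns, and it appears affinely. Taking the Schur complement of $[y]Y$ gives (5). If $x=w$ then $G=0$, and if $y=\bar w$ then $\eta=0$. This proves statement 1.

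The determinant in (5) equals

$$\prod_ix_i-\sum_l\eta_lG_{ll}\prod_{i\ne l}x_i+O(|\eta|^2),$$

which gives (6). For $y=\bar w$ we have $G_{jj}=\sum_i|Z_{ji}|^2I_i/\bar w_i$. This affine function of $x$ is nonzero, because $Z_{jj}\ne0$ and $Y$ is invertible. It vanishes at $x=w$, so it is not a multiple of $x_j$. It therefore does not vanish identically on $\{x_j=0\}$. This proves statement 2.

Finally, take $V=w+aZe_j$ with $a\in\mathbb C$. Then $I=ae_j$, and (5) gives

$$\Delta_Y(V,\bar V)=\big(|V_j|^2-|V_j-w_j|^2\big)\prod_{i\ne j}|V_i|^2 .$$

As $a$ varies, $V_j$ ranges over $\mathbb C$, and the product vanishes for only finitely many $a$. Both signs occur. ∎

The next lemma is where the connectivity of the feeder enters.

**Lemma 2.** *If $Y$ is admissible and $\mathcal G_Y$ is connected, then $\Delta_Y$ is irreducible in $\mathbb C[x,y]$.*

The proof is in Appendix A.

## IV. Topology Identification using the Power Flow Jacobian

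We can now state the main result.

**Theorem 1.** *Let $(Y,\Omega,\rho)$ and $(Y',\Omega',\rho')$ be models with admissible matrices that satisfy Assumption 1, and let $\mathcal G_Y$ be connected. If the two models give the same voltage law, then $Y'=cY$ for some $c\in\mathbb C\setminus\{0\}$. The same conclusion holds if their voltage densities are merely proportional almost everywhere on a nonempty open subset of $\Omega\cap\Omega'$.*

Thus the voltage law determines every line and every ratio of admittances. If one line admittance is known, it determines $Y$, and through (1) the injection law as well.

The proof applies to the logarithm of (4) a differential operator that removes all the unknown functions $\phi_k$ of both models. We choose the operator so that it preserves the singularity of $\log|\Delta_Y|$ along $\{\Delta_Y=0\}$. The grid never operates on that surface. We reach it by analytic continuation, after the non-analytic terms have been removed.

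Vector fields and differential operators below have coefficients in $\mathbb C[x,y]$. They act on functions of $V$ through $x=V$, $y=\bar V$ and the Wirtinger derivatives. The first step removes one term.

**Lemma 3.** *Let $Y,Y'$ be admissible, possibly equal, and let $\Pi:\mathbb C^N\to\mathbb C^{N-1}$ be complex-linear and onto. There is a polynomial vector field $X$ that annihilates the components of $\Pi P_{Y'}$ and their conjugates, and such that $\Delta_Y$ does not divide $X\Delta_Y$.*

*Proof.* In this proof $P,\bar P,\eta$ refer to $Y'$. Let $a$ span $\ker\Pi$, and let $v$ solve $Y'v=[\bar w]^{-1}\bar a$. Since $v^*Y'v\ne0$, there is an index $j$ with $a_j\ne0$ and $v_j\ne0$. Consider the $2N-1$ polynomials

$$P_i-\frac{a_i}{a_j}P_j\quad(i\ne j),\qquad \bar P_i-\frac{\bar a_i}{\bar a_j}\bar P_j\quad(i\ne j),\qquad \eta_j. \tag{7}$$

Define $Xg$ as the Jacobian determinant of $g$ and these polynomials with respect to $(x,y)$. Then $X$ is a polynomial vector field that annihilates (7). The components of $\Pi P$ and their conjugates are linear combinations of (7).

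Fix $\xi\in\Xi_j$. At $\xi$ we have $dP_i=x_i\,d\eta_i$, and in particular $dP_j=0$. A tangent vector that annihilates the first group in (7) and $\eta_j$ therefore has $d\eta=0$, that is, $dy=0$. If it also annihilates the second group, then $[\bar w]Y'dx\in\mathbb C\bar a$, that is, $dx\in\mathbb Cv$.

The common kernel of the $2N-1$ differentials is thus a line. Hence they are independent, and $X(\xi)$ is a nonzero multiple of $(v,0)$. By (6), $X\Delta_Y(\xi)$ is a nonzero multiple of $v_j\neq0$, whereas $\Delta_Y(\xi)=0$. ∎

The vector fields for different terms need not commute, so their product need not remove all the terms. A correction of lower order repairs this.

**Lemma 4.** *Let $X_1,\dots,X_r$ be nonzero polynomial vector fields. There are an integer $t\ge1$ and a polynomial differential operator $L$ with the following properties:*

1. *for each $k$, $L=L_kX_k$ for some polynomial differential operator $L_k$;*
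2. *$L-(X_1\cdots X_r)^t$ has order less than $rt$.*

The proof is in Appendix B. We also use one fact from real algebraic geometry [19, Theorem 4.5.1]: if an irreducible real polynomial $p$ changes sign, then $p$ divides every real polynomial that vanishes on the real zeros of $p$. Taking real and imaginary parts extends the conclusion to polynomials with complex coefficients.

*Proof of Theorem 1.* Write $p=\Delta_Y$ and $p'=\Delta_{Y'}$. Let $U\subset\Omega\cap\Omega'$ be a ball on which the densities are proportional. By (2) and (4), almost everywhere on $U$,

$$\log|p|-\log|p'|=H+\sum_k\phi'_k(\Pi'_kP_{Y'})-\sum_k\phi_k(\Pi_kP_Y). \tag{8}$$

Here $H=h'\circ P_{Y'}-h\circ P_Y+\text{const}$ is real-analytic on all of $\mathbb C^N$. By adding a zero term, we may assume that the sums are not empty.

*Removing the unknown terms.* For each term in the two sums, Lemma 3 gives a vector field $X_k$ that annihilates its argument and the conjugate of its argument, with $p\nmid X_kp$. The argument is a submersion on $U$. The term is therefore a limit in $L^1_{\rm loc}$ of smooth functions of that argument, and $X_k$ annihilates it as a distribution.

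Apply Lemma 4 to all these fields together, and let $d\geq1$ be the order of $L$. Applying $L$ to (8) gives

$$L\big(\log|p|-\log|p'|\big)=LH\quad\text{on }U. \tag{9}$$

*Computing the leading pole.* The operator $L$ has no term of order zero, since $L1=0$. For a multi-index $\alpha$ of length $l\geq1$,

$$\partial^\alpha\log|p|=(-1)^{l-1}(l-1)!\,\frac{(\nabla p)^\alpha}{p^l}+\frac{\text{polynomial}}{p^{l-1}} .$$

Consequently $\Psi=(pp')^d\,L(\log|p|-\log|p'|)$ is a polynomial. By property 2 of Lemma 4,

$$\Psi\equiv(-1)^{d-1}(d-1)!\,(p')^d\prod_k(X_kp)^t\pmod p. \tag{10}$$

*Continuing to the singular surface.* By (9), $\Psi=(pp')^dLH$ on $U$. Both sides are real-analytic on $\mathbb C^N$, so they agree everywhere. Hence $\Psi(V,\bar V)=0$ whenever $p(V,\bar V)=0$.

As a polynomial in $(\operatorname{Re}V,\operatorname{Im}V)$, $p$ is real and irreducible, and it changes sign (Lemmas 1 and 2). Thus $p\mid\Psi$. Since $p$ is prime and divides none of the $X_kp$, (10) implies $p\mid p'$.

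*Reading off the matrix.* On $\Xi_j$ we have $p=0$, so $dp'$ is a multiple of $dp$. By (6) their $dx_j$ coefficients are equal and nonzero, so $dp'=dp$ on $\Xi_j$. Comparing the $dy_k$ coefficients gives

$$G'_{jj}\,\bar Y'_{jk}=G_{jj}\,\bar Y_{jk}\quad\text{for all }k.$$

Choose a point of $\Xi_j$ at which $G_{jj}\ne0$. Row $j$ of $Y'$ is then $c_j$ times row $j$ of $Y$, with $c_j\ne0$. Both matrices are symmetric, so $c_i=c_j$ whenever $Y_{ij}\ne0$. As $\mathcal G_Y$ is connected, all the $c_j$ agree. ∎

When the substation supplies several feeders, each has its own scale.

**Corollary 1.** *In Theorem 1, drop the connectivity hypothesis and let $F$ be a feeder of $Y$. Suppose the kernels of all $\Pi_k$ and $\Pi_k'$ are supported on $F$, as happens when every factor omits a bus of $F$. Then the rows of $Y'$ indexed by $F$ are those of $Y$ times one nonzero constant.*

*Proof.* We have $\Delta_Y=pq$, where $p=\Delta_{Y_{FF}}$ is irreducible and $q$ does not involve the variables of $F$. The index $j$ in the proof of Lemma 3 now lies in $F$. On $\Xi_j$ we then have $p=0$ and $qX_kp=X_k\Delta_Y\neq0$, so $p\nmid X_kp$.

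Repeat the preceding proof, clearing denominators with $(pq\Delta_{Y'})^d$. It gives $p\mid q\Delta_{Y'}$, hence $p\mid\Delta_{Y'}$. For $j\in F$, the differentials $d\Delta_Y$ and $d\Delta_{Y'}$ are both multiples of $dp$ on $\Xi_j$. The last step of that proof therefore applies to these rows. ∎

*Remark (three-phase grids).* Consider an unbalanced grid without shunts, with wye-connected injections and symmetric line impedance matrices whose real parts are positive definite. Treat each phase of each bus as one coordinate, and let $w_i$ be the reference phasor of that phase. Then (1) holds with an admissible $Y$. Theorem 1 and Corollary 1 therefore apply to meshed three-phase grids as stated.

## V. Topology Estimation using Third Moments

We now give an explicit algorithm for Gaussian injections with an unknown, full covariance matrix. Identify $\mathbb C^N$ with $\mathbb R^{2N}$. Let $E_i\in\mathbb C^{2N}$ represent $\partial_i=\partial/\partial V_i$. Its entries are $1/2$ at $\operatorname{Re}V_i$, $-\mathrm i/2$ at $\operatorname{Im}V_i$, and zero elsewhere. Real multilinear maps are extended complex-multilinearly.

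Fix an operating point $V^0$ with nonsingular Jacobian $A$. Since power flow is quadratic,

$$P_Y(V^0+z)=P_Y(V^0)+Az+B(z,z)$$

exactly, with $B$ symmetric and bilinear. Let $S=P_Y(V^0)+C^{1/2}g$, where $C\succ0$. In the coordinates $u=C^{-1/2}Az$, the power flow equations become

$$u+b(u,u)=g,\qquad b(u,u')=C^{-1/2}B\big(A^{-1}C^{1/2}u,\,A^{-1}C^{1/2}u'\big). \tag{11}$$

Let $\epsilon$ be the maximum of $|b(u,u')|$ over real unit vectors. If $|g|<1/(8\epsilon)$, the map $u\mapsto g-b(u,u)$ is a contraction of the ball $|u|\le1/(4\epsilon)$. So (11) has a unique solution in that ball, and it satisfies $|u|\le2|g|$.

**Gaussian model $(Y,V^0,C)$:** the vector $g$ is standard Gaussian conditioned on $|g|<1/(8\epsilon)$, and $V$ is given by this solution. The conditioning ensures that the power flow equations are solvable.

Put $\omega_i=|C^{-1/2}AE_i|$ and $f_i=C^{-1/2}AE_i/\omega_i$. For $i\ne j$ define

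$$\tau_{ij}=-4f_i^Tb(f_i,\bar f_j)=-\frac{2\,(\partial_iP)^TC^{-1}(\partial_i\bar\partial_jP)}{\omega_i^2\omega_j}, \tag{12}$$

where $P$ is regarded as a real $2N$-vector and derivatives are taken at $V^0$. Appendix C shows that $\tau_{ij}$ is the leading term of an observable third moment. If $C=\sigma^2C_0$, both $\epsilon$ and $\tau_{ij}$ are proportional to $\sigma$.

**Theorem 2.** *Fix an admissible $Y$, a nonsingular operating point $V^0$, and $i\ne j$.*

1. *If $(ij)$ is not an edge, then $\tau_{ij}=\tau_{ji}=0$ for every $C$.*
2. *If $(ij)$ is an edge, then $\tau_{ij}\ne0$ for all $C^{-1}$ outside a proper linear subspace of the symmetric matrices.*
3. *Let $(ij)$ be an edge, and let $C$ have no correlations between different buses. Put $\mu_k=|Y_{kk}|-|I_k/V_k|$ at $V^0$, where $V_i,V_j\neq0$. If $\mu_i,\mu_j>0$ and $\mu_i\mu_j\ge|Y_{ij}|^2$, then $(\tau_{ij},\tau_{ji})\ne(0,0)$.*

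*Proof.* From (1),

$$\partial_i\bar\partial_jP_k=\delta_{ki}\bar Y_{ij},\qquad \partial_i\bar\partial_j\bar P_k=\delta_{kj}Y_{ij}.$$

So $\partial_i\bar\partial_jP=0$ exactly when $Y_{ij}=0$, which proves statement 1.

For an edge, the vectors $a=AE_i$ and $a'=\partial_i\bar\partial_jP$ are nonzero. Hence $aa'^T+a'a^T\ne0$, and $a^TC^{-1}a'$ is a nonzero linear function of $C^{-1}$. This proves statement 2.

For statement 3, write the quadratic form of $\frac12C^{-1}$ as $\sum_k\big(d_k|S_k|^2+\operatorname{Re}(c_k\bar S_k^2)\big)$, where $|c_k|<d_k$. Using $\partial_i\bar P_k=\bar V_kY_{ki}$ and $\partial_iP_k=\delta_{ki}\bar I_i$, we obtain

$$a^TC^{-1}a'=\big(d_i\bar V_iY_{ii}+\bar c_i\bar I_i\big)\bar Y_{ij}+c_j\bar V_jY_{ij}^2 .$$

If this vanishes, then $d_i|V_i|\mu_i<d_j|V_j||Y_{ij}|$. If $\tau_{ji}$ vanishes too, multiplying the two inequalities gives $\mu_i\mu_j<|Y_{ij}|^2$, a contradiction. ∎

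In a single-phase grid with nonnegative resistances and reactances, the condition in statement 3 holds on every edge when $V^0$ is near $w$. The line admittances lie in one quadrant, so $|Y_{ii}|\ge|Y_{ij}|$, strictly if bus $i$ has another line. At least one endpoint of every edge has another line.

The algorithm receives independent samples $\tilde V=V+W\in\mathbb R^{2N}$. The meter noise $W$ is centered Gaussian and independent of $V$. In this section its covariance $\Sigma_W$ is known, and it may be zero.

> **Algorithm 1: Topology Learning by Third Moments**
>
> **Input:** $R$ batches of $n$ samples, $\Sigma_W$, and a level $\gamma>0$.
> **Output:** The graph $\mathcal G_Y$.
>
> 1. For each batch, compute the sample mean $\hat V$, the sample covariance $\hat\Sigma$ (normalized by $n$), and $\hat J=(\hat\Sigma-\Sigma_W)^{-1}$. If $\hat\Sigma-\Sigma_W$ is not positive definite, the batch casts no votes.
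> 2. For each sample and bus, compute $\zeta_i=E_i^T\hat J(\tilde V-\hat V)/(E_i^T\hat J\bar E_i)^{1/2}$.
> 3. Let $\hat\tau_{ij}$ be the batch average of $\zeta_i^2\bar\zeta_j$. The batch votes for the ordered pair $(i,j)$ if $|\hat\tau_{ij}|>\gamma/2$.
> 4. Insert edge $(ij)$ if $(i,j)$ or $(j,i)$ receives more than $R/2$ votes.

**Theorem 3.** *There are absolute constants $c_0,K_0>0$ with the following property. Consider a Gaussian model whose graph has at least one edge. Suppose that $\max(|\tau_{ij}|,|\tau_{ji}|)\ge\gamma$ on every edge, that $\epsilon^2N^3\le c_0\gamma$, and that $\Sigma_W\preceq\nu^2A^{-1}CA^{-T}$. If*

$$n\ge K_0(1+\nu)^6\gamma^{-2},\qquad R\ge4\log(N^2/\delta),$$

*then Algorithm 1 returns $\mathcal G_Y$ with probability at least $1-\delta$.*

The proof is in Appendix C. Fix any grid and nonsingular operating point, and let $C=\sigma^2C_0$. By Theorem 2, for almost every $C_0$ one can take $\gamma$ proportional to $\sigma$. The condition $\epsilon^2N^3\le c_0\gamma$ then holds for all small $\sigma$. At a fixed relative noise level $\nu$, the total sample size is $O(\sigma^{-2}\log(N/\delta))$, with a constant depending on $Y$, $V^0$, $C_0$ and $\nu$.

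**Computational Complexity:** Each batch takes $O(nN^2+N^3)$ operations. The algorithm does not use $C$, $V^0$ or the impedances.

## VI. Topology Change Detection

A switching event may involve several lines and may coincide with a change in demand. The preceding results separate these two effects.

**Corollary 2.** *Suppose the models before and after an event have admissible matrices with connected graphs and satisfy Assumption 1. Then the two voltage laws determine all added and removed lines, however the injection law has changed. If both models satisfy the hypotheses of Theorem 3, two runs of Algorithm 1 find all changes among the non-reference buses with probability at least $1-2\delta$.*

*Proof.* Apply Theorem 1, respectively Theorem 3, on each side of the event, and compare the edge sets. ∎

## VII. Effect of Noise and Limitations

The noise bounds in [1] are sufficient conditions for particular algorithms. For identifiability in the AC model, no bound is needed, and the noise covariance need not be known.

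**Theorem 4.** *Consider two models as in Theorem 1, with bounded operating regions. Let $W,W'$ be centered Gaussian vectors of arbitrary covariances, independent of the respective voltages. If $V+W$ and $V'+W'$ have the same law, then $\Sigma_W=\Sigma_{W'}$ and $Y'=cY$.*

*Proof.* Since $V$ is bounded, every $a\in\mathbb R^{2N}$ satisfies

$$\lim_{s\to\infty}s^{-2}\log\mathbb E\,e^{s\,a^T(V+W)}=\tfrac12a^T\Sigma_Wa .$$

Hence $\Sigma_W=\Sigma_{W'}$. A Gaussian characteristic function has no zeros, so $V$ and $V'$ have the same characteristic function. Theorem 1 applies. ∎

The last theorem shows where these results stop.

**Theorem 5.** *Let $Y,Y'$ be any two admissible matrices, and let $V^0$ be nonsingular for both.*

1. *There are smooth positive injection densities on operating regions of $Y$ and $Y'$ that give the same voltage law. Thus Theorem 1 fails if a factor may involve all $N$ buses.*
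2. *If power flow is linearized at $V^0$, then for every Gaussian injection law on $Y$ there is one on $Y'$ that gives the same voltage law.*
3. *For every $C_0\succ0$ there is $C_0'\succ0$ with the following property. As $\sigma\to0$, any test that distinguishes the Gaussian AC models $(Y,V^0,\sigma^2C_0)$ and $(Y',V^0,\sigma^2C_0')$ with both error probabilities at most $1/3$ needs at least a constant times $\sigma^{-2}$ samples.*

*Proof.* A small ball around $V^0$ is an operating region for both grids. Take $V$ uniform on it, and use the laws of $P_Y(V)$ and $P_{Y'}(V)$. This proves statement 1.

Let $A,A'$ be the two Jacobians. Given $C$, put

$$C'=A'A^{-1}CA^{-T}A'^T .$$

Both linearized models then have voltage covariance $\Sigma=A^{-1}CA^{-T}$, and the means can be matched. This proves statement 2.

For statement 3, use the same $C'$, and let constants depend on the grids, $V^0$ and $C_0$. Let $\varphi$ be the standard Gaussian density. For small $\sigma$ and $|u|\le\sigma^{-1/4}$, (11) shows that the density of $u$ is

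$$\big(1+O(\sigma^2)\big)\,\varphi\big(u+b(u,u)\big)\det\big(\mathrm{Id}+2b(u,\cdot)\big)=\varphi(u)\big(1+O(\sigma(1+|u|^3))\big).$$

Outside that ball, both this law and $\varphi$ have mass $O(\sigma^2)$, by $|u|\le2|g|$ and Markov's inequality for the eighth moment. So the voltage law is within squared Hellinger distance $O(\sigma^2)$ of $\mathcal N(V^0,\Sigma)$.

The same holds for the second model. The laws of $n$ samples from the two models are therefore within total variation distance $O(\sigma\sqrt n)$. A test with the stated errors requires this distance to be at least $1/3$. ∎

Small fluctuations thus require long records when the correlations are unknown. By statement 3, every method has this cost, and Algorithm 1 attains the optimal power of $\sigma$.

## VIII. Conclusion

Under AC power flow, voltage statistics determine a feeder up to scale, with no condition on its cycles and no exceptional parameter values. This remains true for strongly dependent injections and under Gaussian noise of any level. The information is carried by the Jacobian determinant, which linear models replace by a constant.

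Theorems 1 and 4 concern identifiability and give no rate. An efficient algorithm is proved only for small Gaussian fluctuations with known noise covariance, and we have not tested it numerically. All results use phasors at every bus, a known no-load voltage, and injections that have a density. Unmetered buses, magnitude-only meters and unknown shunts are not covered.

## Appendix

### A. Proof of Lemma 2

Suppose $\Delta_Y=p_1p_2$. By Lemma 1 there is a set $T$ of buses such that, up to nonzero constants,

$$p_1(x,\bar w)=\prod_{i\in T}x_i,\qquad p_2(x,\bar w)=\prod_{i\notin T}x_i. \tag{13}$$

We first show that $T$ is empty or contains every bus. Suppose not. Since $\mathcal G_Y$ is connected, $Y$ is not block diagonal with respect to $T$ and its complement, and so neither is $Z$. Choose $j\in T$ and $k\notin T$ with $Z_{jk}\ne0$.

Take $\kappa\in\mathbb C^N$ and $\alpha,\beta\in\mathbb C$ as new variables, and substitute

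$$\eta=\alpha e_j+\beta e_k,\qquad y=\bar w+\bar Z\eta,\qquad x=w+Z[\kappa]y .$$

This polynomial substitution is consistent with the notation of Lemma 1. It gives $x=\ell+G\eta$, where $\ell=w+Z[\bar w]\kappa$. The $\ell_i$ are affine functions of $\kappa$ with nonzero constant terms and linearly independent linear parts.

Only rows $j$ and $k$ of $[\eta]G$ are nonzero. By (5), $\Delta_Y$ becomes $Q\prod_iy_i\prod_{i\ne j,k}x_i$, where

$$
\begin{aligned}
Q&=(x_j-\alpha G_{jj})(x_k-\beta G_{kk})-\alpha\beta G_{jk}G_{kj}\\
&=(\ell_j+\beta G_{jk})(\ell_k+\alpha G_{kj})-\alpha\beta G_{jk}G_{kj}\\
&=\ell_j\ell_k+\alpha\,\ell_jG_{kj}+\beta\,\ell_kG_{jk}.
\end{aligned}
$$

The entries $G_{jk}$ and $G_{kj}$ are homogeneous linear forms in $\kappa$. They are nonzero, because their $\kappa_j$ coefficients are $Z_{jj}\bar Z_{jk}$ and $Z_{kj}\bar Z_{jj}$. Hence $\ell_j\nmid\ell_kG_{jk}$ and $\ell_k\nmid\ell_jG_{kj}$, so the three coefficients of $Q$ have no common factor. Since $Q$ has degree one in $(\alpha,\beta)$, it is irreducible in $\mathbb C[\kappa,\alpha,\beta]$.

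It follows that $Q$ divides the image of $p_1$ or of $p_2$ under the substitution. Set $\alpha=\beta=0$, so that $y=\bar w$ and $x=\ell$. By (13), $\ell_j\ell_k$ divides $\prod_{i\in T}\ell_i$ or $\prod_{i\notin T}\ell_i$. Both are impossible, because $k\notin T$ and $j\in T$.

We may therefore assume that $T$ contains every bus. Then $p_1$ has degree at least $N$ in $x$. By Lemma 1, $p_2$ depends only on $y$, and it divides $\Delta_Y(w,y)=\prod_iw_iy_i$.

If $p_2$ were nonconstant, some $y_j$ would divide $\Delta_Y$. Since $\Delta_Y(V,\bar V)$ is real, $x_j$ would divide it too. Then $d\Delta_Y$ would be a multiple of $dx_j$ throughout $\Xi_j$, contradicting statement 2 of Lemma 1. So $p_2$ is constant. ∎

### B. Proof of Lemma 4

Let $\mathcal A$ be the ring of polynomial differential operators, and let $\mathcal A_d$ consist of those of order at most $d$, with $\mathcal A_d=0$ for $d<0$. The associated graded ring $\operatorname{gr}\mathcal A$ is the commutative polynomial ring of principal symbols, so it is Noetherian.

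Consider the left module $\mathcal N=\bigoplus_k\mathcal A/\mathcal AX_k$. Let $\mathcal N_d$ be the image of $\bigoplus_k\mathcal A_d$, and let $\mathbf e=(1,\dots,1)\in\mathcal N_0$. Property 1 says exactly that $L\mathbf e=0$.

Filter $\mathcal M=\mathcal A\mathbf e$ by $\mathcal M_d=\mathcal M\cap\mathcal N_d$. Then $\operatorname{gr}\mathcal M$ is a submodule of the finitely generated $\operatorname{gr}\mathcal A$-module $\operatorname{gr}\mathcal N$. It therefore has finitely many homogeneous generators, represented by elements $B_l\mathbf e\in\mathcal M_{d_l}$ with $d_l\ge0$. Let $s$ bound the orders of the $B_l$. Subtracting leading terms and using induction on $d$ gives

$$\mathcal M_d=\sum_l\mathcal A_{d-d_l}B_l\mathbf e\ \subset\ \mathcal A_{d+s}\,\mathbf e. \tag{14}$$

Put $D=X_1\cdots X_r$. Operators commute up to terms of lower order. So for $B\in\mathcal A_d$ and each $k$, we have $DB\in\mathcal AX_k+\mathcal A_{d+r-1}$. Thus $D\mathcal N_d\subset\mathcal N_{d+r-1}$, and $D^t\mathbf e\in\mathcal M_{t(r-1)}$.

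Take $t=s+1$. By (14), $D^t\mathbf e=L_0\mathbf e$ for some $L_0$ of order at most $t(r-1)+s<rt$. The operator $L=D^t-L_0$ has both properties. ∎

### C. Proof of Theorem 3

Put $m=2N$, $\lambda=1+\nu$ and $\theta=\lambda^3/\sqrt n\le\gamma/\sqrt{K_0}$, with $K_0\geq1$. All implied constants are absolute.

For complex unit vectors, $|b(f,f')|\le2\epsilon$, so $\gamma\le8\epsilon$. The hypothesis $\epsilon^2N^3\le c_0\gamma$ then gives

$$\epsilon=O(c_0m^{-3}),\qquad\theta=O(c_0m^{-3}). \tag{15}$$

*Population moments.* The Gaussian event excluded by the conditioning has probability $O(\epsilon^8m^4)$, by Markov's inequality. For small $c_0$ this is at most $1/2$. By Cauchy–Schwarz, conditioning changes the expectation of a function with Gaussian $L^2$ norm $O(1)$ by $O(\epsilon^4m^2)$. The conditioned vector $g$ is still symmetric about zero.

From (11) and $|u|\le2|g|$,

$$|b(u,u)-b(g,g)|\le\epsilon\,|u-g|\,|u+g|\le12\epsilon^2|g|^3 .$$

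Hence $u-\mathbb Eu=g-u_2+u_3$, where $u_2=b(g,g)-\mathbb E\,b(g,g)$ and, for every unit vector $a$,

$$\|a^Tg\|_{L^6}=O(1),\qquad\|a^Tu_2\|_{L^6}=O(\epsilon m),\qquad\|a^Tu_3\|_{L^6}=O(\epsilon^2m^{3/2}).$$

Odd functions of $g$ have mean zero. So $\operatorname{Cov}(u)=\mathrm{Id}+O(\epsilon^2m^2)$ in operator norm.

Let $M$ be the third central moment tensor of $u$. The term with three factors $g$ vanishes. The terms with one factor $u_2$ and two factors $g$ are evaluated by the Gaussian fourth-moment formula. Hölder's inequality bounds the remaining terms by $O(\epsilon^2m^2)$. For unit vectors this gives

$$M(a_1,a_2,a_3)=-2\big(a_1^Tb(a_2,a_3)+a_2^Tb(a_1,a_3)+a_3^Tb(a_1,a_2)\big)+O(\epsilon^2m^2).$$

In particular, the operator norm of $M$ is $O(\epsilon)$. Both $P$ and $\bar P$ are affine in $V$ when $\bar V$ is fixed. Thus $\partial_i^2P=0$ and $b(f_i,f_i)=0$, and so

$$M(f_i,f_i,\bar f_j)=\tau_{ij}+O(\epsilon^2m^2). \tag{16}$$

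*One batch.* Let $\tilde u=u-\mathbb Eu+C^{-1/2}AW$. Its noise part has covariance $\Sigma'_W\preceq\nu^2\,\mathrm{Id}$. Its third moment tensor is still $M$, and $\|a^T\tilde u\|_{L^6}=O(\lambda)$ for unit $a$.

Let $\hat M_1,\hat M_2,\hat M_3$ be the batch averages of $\tilde u,\tilde u^{\otimes2},\tilde u^{\otimes3}$. Fix $(i,j)$. By Chebyshev's inequality, all of the following hold with probability at least $0.9$:

$$
\begin{gathered}
|\hat M_1|=O(\sqrt m\,\theta/\lambda^2),\qquad\|\hat M_2-\mathbb E\hat M_2\|_F=O(m\theta),\qquad\|\hat M_3-M\|_F=O(m^{3/2}\theta),\\
|f_i^T\hat M_1|+|f_j^T\hat M_1|=O(\theta/\lambda^2),\qquad|(\hat M_3-M)(f_i,f_i,\bar f_j)|=O(\theta).
\end{gathered}
$$

On this event, $\|\hat M_2\|=O(\lambda^2)$. The sample third central moment $\hat M$ is obtained from $\hat M_3$ by subtracting the three placements of $\hat M_1\otimes\hat M_2$ and adding $2\hat M_1^{\otimes3}$. Together with (16), this gives

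$$\|\hat M\|=O(\epsilon+m^{3/2}\theta),\qquad\hat M(f_i,f_i,\bar f_j)=\tau_{ij}+O(\theta+\epsilon^2m^2).$$

The noise-corrected sample covariance in these coordinates is

$$\hat\Gamma=\hat M_2-\hat M_1\hat M_1^T-\Sigma'_W=\mathrm{Id}+O(m\theta+\epsilon^2m^2),$$

which is positive definite for small $c_0$. Changing coordinates in steps 2 and 3 of the algorithm gives $\hat\tau_{ij}=\hat M(\hat f_i,\hat f_i,\overline{\hat f_j})$, where

$$\hat f_i=\frac{\hat\Gamma^{-1}f_i}{(f_i^T\hat\Gamma^{-1}\bar f_i)^{1/2}}=f_i+O(m\theta+\epsilon^2m^2).$$

Therefore

$$|\hat\tau_{ij}-\tau_{ij}|=O\big(\theta+\epsilon^2m^2+(\epsilon+m^{3/2}\theta)(m\theta+\epsilon^2m^2)\big)=O(\theta+\epsilon^2m^2),$$

where the last step uses (15). For large $K_0$ and small $c_0$, this is less than $\gamma/2$.

*Voting.* Fix an ordered pair. By Hoeffding's inequality, more than half of the batches satisfy $|\hat\tau_{ij}-\tau_{ij}|<\gamma/2$, except with probability $e^{-0.32R}\le\delta/N^2$. By a union bound, this holds for all pairs with probability at least $1-\delta$. In that case no non-edge is inserted, by statement 1 of Theorem 2, and every edge wins a majority in at least one of its two orders. ∎
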